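# Semidefinite Concentration in Nonlinear Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear simplicial neural networks drive their features into one of three Hodge eigenspaces, selected by the largest of three growth rates. When that rate is positive, a bounded activation must stop the growth, and where the features then settle has remained open. We answer this question for small-step $\tanh$ networks that combine a Hodge filter with random orthogonal channel mixing, on every complex and at every rank. The eigenvalue problem is replaced by a *semidefinite program*: the network generates the least diagonal potential that stabilizes its filter, and its features concentrate in the kernel of the resulting Schrödinger operator. In continuous depth and at width $d$, almost every input attains at least $(d/(d+2))^2$ of the optimal value. This constant is sharp over symmetric filters for every $d$, and the optimum is attained once $d$ reaches the number of simplices. With weak noise, we prove the same bound at finite step size and depth, for every input and with an explicit error. On meshes, the width and depth needed for a given accuracy per simplex do not depend on the size of the complex. The program determines when the linear trichotomy survives, and shows that harmonic amplification can erase all but one homology class.

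## 1 Introduction

Ocean currents, traffic and exchange rates are naturally signals on the edges of a simplicial complex. Simplicial neural networks (SNNs) process them with the lower and upper Hodge Laplacians, which separate gradients, curls and circulation around holes (Ebli et al., 2020; Roddenberry et al., 2021). Designing a deep SNN requires knowing which of these components reach its last layer.

Liao et al. (2026) settled this for linear networks with symmetric, depth-shared weights. Three growth rates decide whether the dynamics is harmonic-dominant (HD), gradient-dominant (GD) or curl-dominant (CD). Their asymptotic result extends to $\tanh$ only when the features decay to zero. In their experiments, $\tanh$ networks often stop short of the predicted limit. They leave open the amplifying nonlinear case, its attractors and basins, and depth-varying or non-symmetric weights. The difficulty is that an elementwise activation couples the Hodge subspaces at the same order as the growth it cancels, so it cannot be treated as a perturbation.

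**Contributions.** We analyze the amplifying case for the standard layer in which a Hodge filter is followed by an orthogonally initialized channel matrix and $\tanh$. The network has no normalization layer.

We show that its forward pass is a stochastic gradient method for a factorized semidefinite program (Prop. 3.3). This program determines the limit for almost every input, up to a sharp factor that depends only on the width (Thm. 3.4). It also gives a criterion for the linear trichotomy to persist (Thm. 3.6). Our main quantitative result is a finite-depth bound with absolute constants, valid for every complex, width and input (Thm. 3.7). Its proof extracts a semidefinite certificate from the entropy production of the network.

We then solve three cases. On a graph, the criterion for harmonic edge features is the absence of bridges (Prop. 4.1). On a large disc with symmetrically placed islands, only the total circulation survives weak amplification (Thm. 4.2). At rank zero, the sign of one channel of an untrained network attains the Goemans–Williamson guarantee for Max-Cut (Cor. 4.3).

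## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product.

### 2.1 Hodge Filters and Their Rates

Fix a finite oriented simplicial complex and a rank $k$, and let $N$ be the number of $k$-simplices. The boundary matrices $B_k,B_{k+1}$ may be combinatorial or root-to-leaf normalized (Viganò et al., 2026). Set
$$L^{\rm down}=B_k^\top B_k,\qquad L^{\rm up}=B_{k+1}B_{k+1}^\top .$$
Their ranges are the gradient and curl spaces, and their common kernel $\mathcal H$ is the harmonic space, of dimension $\beta$. These three spaces decompose $\mathbb R^N$ orthogonally. Let $\nu_g,\nu_c$ be the largest eigenvalues of $L^{\rm down},L^{\rm up}$. We omit a family whose operator is zero.

**Definition 2.1 (Rayleigh pair; Liao et al., 2026).** For $F\in\mathbb R^{N\times d}\setminus\{0\}$, let
$$\mathrm{RQ}_{\rm down}=\langle F,L^{\rm down}F\rangle/|F|^2,\qquad \mathrm{RQ}_{\rm up}=\langle F,L^{\rm up}F\rangle/|F|^2 .$$

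This pair lies in a triangle, with barycentric coordinates
$$\pi_G=\mathrm{RQ}_{\rm down}/\nu_g,\qquad \pi_C=\mathrm{RQ}_{\rm up}/\nu_c,\qquad \pi_H=1-\pi_G-\pi_C .$$
It is at the vertex HD, GD or CD exactly when the columns of $F$ lie in the harmonic, top gradient or top curl eigenspace.

**Definition 2.2 (Hodge filter).** A Hodge filter is a matrix $M=w_0I+w_1L^{\rm down}+w_2L^{\rm up}$ with $w\in\mathbb R^3$. Its rates are
$$\rho_H=w_0,\qquad\rho_G=w_0+w_1\nu_g,\qquad\rho_C=w_0+w_2\nu_c .$$

If $\beta>0$, the largest rate is $\mu_*=\lambda_{\max}(M)$. The linear flow $\dot F=MF$ concentrates on the top eigenspace $E_*$ of $M$. We call $M$ *amplifying* if $\mu_*>0$.

### 2.2 The Nonlinear Network

**Definition 2.3 (Orthogonally mixed network).** Let $M$ be a symmetric $N\times N$ matrix. Given a width $d\ge1$, a step $0<\tau\le1/20$ and a noise level $0\le\varepsilon\le1/2$, the pre-activations $F_m\in\mathbb R^{N\times d}$ satisfy
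$$F_{m+1}=(I+\tau M)\tanh(F_mW_m)+\sqrt{2\varepsilon}\,\tau Z_m. \tag{1}$$
The $W_m$ are Haar-distributed in $O(d)$, the $Z_m$ are standard Gaussian, and all are independent. We track the rescaled Gram matrix
$$K_m=\frac{F_mF_m^\top}{(d+2)\tau},$$
which determines the Rayleigh pair.

For $\varepsilon=0$, the activations $H_m=\tanh(F_mW_m)$ obey the familiar recursion $H_{m+1}=\tanh((I+\tau M)H_mW_{m+1})$.

We normalize $\sum_j|M_{ij}|\le1$ for every $i$. This only fixes units, since (1) is unchanged by $(M,\tau,\varepsilon)\mapsto(M/\kappa,\kappa\tau,\varepsilon/\kappa^2)$. We ignore the normalization in scale-invariant statements.

**Remark 2.4 (Shared weights).** At $d=1$ the random signs $W_m$ factor out, because $\tanh$ is odd. Take the index set to be pairs (simplex, channel), and take $M$ to be the vectorized generator of Liao et al. Then (1) with $d=1$ and $\varepsilon=0$ is their $\tanh$ network, with arbitrary symmetric shared weights.

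## 3 A Semidefinite Concentration Framework

For a matrix $K$, write $v$ for its diagonal and $V=\operatorname{Diag}(v)$.

**Definition 3.1 (Concentration program).**
$$\Psi(K)=\langle M,K\rangle-\tfrac12|v|^2,\qquad \Psi^*=\max_{K\succeq0}\Psi(K).$$

**Proposition 3.2 (Least stabilizing potential).** All maximizers have the same diagonal $v^*\in[0,1]^N$. It is the unique vector of least norm with $\operatorname{Diag}(v^*)\succeq M$. Moreover $\Psi^*=\frac12|v^*|^2$, and for every $K\succeq0$,
$$\Psi^*-\Psi(K)=\tfrac12|v-v^*|^2+\langle V^*-M,K\rangle . \tag{2}$$

Both terms on the right are nonnegative. Thus a nearly optimal $K$ has nearly the prescribed mass $v_i^*$ on each simplex, and low energy for the Schrödinger operator $V^*-M$. An optimal $K$ has its range in $\ker(V^*-M)$. We call this *semidefinite concentration*.

The linear theory corresponds to allowing only constant potentials. For amplifying $M$ the least one is $\mu_*I$, and $\ker(\mu_*I-M)=E_*$.

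**Energy and gradient flow.** For $X\in\mathbb R^{N\times d}$ with rows $x_i$, let $K=XX^\top/(d+2)$ and
$$\mathcal E(X)=-\frac{d+2}{2}\Psi(K)=\frac1{4(d+2)}\sum_i|x_i|^4-\frac12\langle X,MX\rangle .$$
Its gradient flow is
$$\dot X=-\nabla\mathcal E(X)=(M-V)X. \tag{3}$$

**Proposition 3.3 (Continuous depth).** Let $\varepsilon=0$ and $F_0=\sqrt\tau X(0)$. For every $T$, as $\tau\to0$,
$$\max_{m\le T/\tau}|K_m-K(m\tau)|\to0\quad\text{in probability},$$
where $K(t)$ is given by (3).

The reason is that random mixing averages the elementwise cubic term of $\tanh$ into the radial term $VX$. The energy then depends only on $K$, and is convex in $K$.

### 3.1 Asymptotic Regimes of the Nonlinear Flow

**Theorem 3.4 (Semidefinite concentration).** Let $M$ be any symmetric matrix. Every trajectory of (3) converges. Write $K_\infty$ for its limiting Gram matrix.

(i) For almost every input,
$$\Psi(K_\infty)\ge\Big(\frac d{d+2}\Big)^2\Psi^* .$$

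(ii) If $d\ge N$, then $K_\infty$ is a maximizer for almost every input.

(iii) For every $d$, the constant in (i) is best possible: any larger constant fails for some symmetric $M$ on a nonempty open set of inputs.

The proof is in App. C.

**Consequences.** For a Hodge filter, $\Psi^*$ is a convex function of $w$. Every maximizer $K$ supplies the subgradient $(\operatorname{tr}K,\langle L^{\rm down},K\rangle,\langle L^{\rm up},K\rangle)$. Hence, for $d\ge N$, almost every amplifying $w$ and almost every input,
$$(\mathrm{RQ}_{\rm down},\mathrm{RQ}_{\rm up})\longrightarrow\frac{(\partial_{w_1}\Psi^*,\ \partial_{w_2}\Psi^*)}{\partial_{w_0}\Psi^*}.$$
The endpoint is therefore computable by convex optimization and has a basin of full measure. Within the amplifying region, it can jump only where $\Psi^*$ is not differentiable.

By Rem. 2.4, part (i) also covers the continuous-depth limit of every $\tanh$ SNN with symmetric shared weights, with constant $1/9$.

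We next ask when the endpoint is the vertex predicted by the linear theory.

**Definition 3.5 (Level subspace).** A subspace $E\subseteq\mathbb R^N$ is *level* if some positive semidefinite matrix with unit diagonal has its range in $E$.

Equivalently, some multichannel signal with all channels in $E$ has norm one on every simplex.

**Theorem 3.6 (Nonlinear trichotomy).** Let $\beta>0$, and let $M$ be an amplifying Hodge filter with a unique largest rate. For almost every input, the limiting Rayleigh pair of (3) satisfies the following.

(i) If $E_*$ is level, then at every width
$$\sum_{S\in\{H,G,C\}}\pi_S\,(\mu_*-\rho_S)\le\frac{2\mu_*}{d+2}.$$
For $d\ge N$, the pair is exactly the predicted vertex.

(ii) If $E_*$ is not level and all $M_{ii}>0$, there are $\gamma>0$ and $d_0$, depending on $M$, such that for $d\ge d_0$ the pair is at distance at least $\gamma$ from all three vertices.

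The condition $M_{ii}>0$ holds, for example, when all rates are positive. Under it, the linear prediction is correct for wide networks if and only if the selected eigenspace is level. The proof is in App. E.1.

### 3.2 Analysis: Finite Step, Width and Depth

Thm. 3.4 takes $\tau\to0$ first and gives no rate. We now treat the network (1) itself.

**Theorem 3.7 (Finite-depth concentration).** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon>0$, $b\ge1$ and $0\preceq Y\preceq bI$. For every width $d$, every input $F_0$ and every depth $m\ge1/\tau$,
$$\mathbb E\,\Psi(K_m)\ge\Big(\frac d{d+2}\Big)^2\Psi(Y)-CN\,\mathrm{err},$$
where
$$\mathrm{err}=\varepsilon\log\frac1\varepsilon+\frac{b\tau}\varepsilon+e^{-c\varepsilon\tau m/b}\log\frac1\tau .$$

The three terms account for noise, step size and depth. No spectral gap or nondegeneracy is assumed. The error per simplex depends on the complex only through the norm $b$ of the comparison matrix. The proof is in App. D.

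**Corollary 3.8.** Partition the simplices into blocks of size at most $b$. Suppose that the entries $|M_{ij}|$ between different blocks sum to at most $\delta N$. Then, for $\varepsilon>0$ and $m\ge1/\tau$,
$$\frac1N\,\mathbb E\Big[\tfrac12|v_m-v^*|^2+\langle V^*-M,K_m\rangle\Big]\le\frac2d+\delta+C\,\mathrm{err}.$$

*Proof.* Let $Y$ be the block-diagonal part of a maximizer. The entries of a maximizer lie in $[-1,1]$, so $0\preceq Y\preceq bI$ and $\Psi(Y)\ge\Psi^*-\delta N$. Apply Thm. 3.7 and (2), using $\Psi^*\le N/2$ and $(d/(d+2))^2\ge1-4/d$. ∎

**General complexes.** Take one block, so that $b=N$ and $\delta=0$. Up to logarithmic factors, accuracy $\eta$ is reached with
$$d=O(1/\eta),\qquad\varepsilon\asymp\eta,\qquad\tau\asymp\eta^2/N,\qquad m\gtrsim N^2/\eta^3,$$
and the bound holds at every later depth.

**Meshes.** Consider a Hodge filter on a complex in $\mathbb R^D$ whose simplices have diameter at most one, with boundedly many meeting any unit ball. Cutting along a randomly shifted grid gives $b=O(\delta^{-D})$. Thus $d,\varepsilon,\tau$ and $m$ can all be chosen independently of $N$.

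## 4 Case Studies

The proofs for this section are in App. E.

### 4.1 Which Complexes Stay Harmonic-Dominant?

**Proposition 4.1.**

(i) If the automorphisms of the complex act transitively on its $k$-simplices, every nonzero eigenspace of a Hodge filter is level.

(ii) For edge features on a one-dimensional complex, $\mathcal H$ is level if and only if the graph has no bridge.

(iii) Let $z_1,\dots,z_\beta\in\ker B_k$ and $c_1,\dots,c_\beta\in\ker B_{k+1}^\top$ satisfy $\langle z_p,c_q\rangle=\delta_{pq}$. If $\sum_p\|z_p\|_{\ell^1}|c_p|<\sqrt N$, then $\mathcal H$ is not level.

Part (iii) excludes a few short holes in a large mesh, as in the next example.

### 4.2 Circulation Around Islands

The linear HD flow retains the whole harmonic part of its input. The nonlinear flow need not.

Fix a vertex $o$ of the unit triangular lattice and $\beta\in\{2,3,6\}$. Fix $\beta$ vertex-disjoint triangles, the *islands*, forming an orbit of the rotation by $2\pi/\beta$ about $o$. Let $\mathcal X_R$ be the complex of lattice triangles contained in the disc of radius $R$ about $o$, with the interiors of the islands removed. We use edge features and combinatorial Laplacians. Let $h$ be the harmonic signal with circulation one around every island.

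**Theorem 4.2 (Only the total circulation survives).** Let $R$ be sufficiently large and $M=wI-L^{\rm down}-L^{\rm up}$. For all sufficiently small $w>0$, the space $\ker(V^*-M)$ is a line. It converges to $\mathbb Rh$ as $w\downarrow0$.

For $d\ge N$ and almost every input, the limiting features therefore have rank one, while the normalized linear limit has rank $\beta$. Differences between circulations around the islands have the same linear growth rate as $h$, yet they are eliminated.

### 4.3 Over-Sharpening on Graphs

Let $G$ be a graph with $N$ vertices, $e\ge1$ edges, maximum degree $q$ and combinatorial Laplacian $L$. Put $r=Nq/e$, so that $r=2$ for regular graphs. Let $\alpha_{\rm GW}>0.878$ be the Goemans–Williamson constant.

**Corollary 4.3.** Let $0<\eta<1$ and $M=\frac12\big(I+\frac{\eta}{9q}L\big)$. There are $d=O(r/\eta^2)$ and $\varepsilon^{-1},\tau^{-1},m_0\le\operatorname{poly}(N/\eta)$ such that the following holds for every input and every $m\ge m_0$. The signs of the first channel of $\tanh(F_mW_m)$ define a cut of expected size at least $(1-\eta)\alpha_{\rm GW}\operatorname{MaxCut}(G)$.

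On regular graphs, an untrained network of constant width suffices.

## 5 Related Works

Over-smoothing was first quantified through contraction estimates, which need small weights (Oono & Suzuki, 2020; Cai & Wang, 2020). Di Giovanni et al. (2023) introduced the normalized gradient-flow viewpoint, and Liao et al. (2026) extended it to the Rayleigh pair and trichotomy used here. Epping et al. (2024) identify a non-over-smoothing phase of infinitely wide Gaussian graph networks by linearizing at the collapsed state. We describe the endpoint globally and at finite width.

The factorization $K\propto XX^\top$ is due to Burer & Monteiro (2003). The rank-deficiency argument in Thm. 3.4(ii) is standard (Journée et al., 2010). The Hessian test in Thm. 3.4(i) is a penalized analogue of the Grothendieck-type inequality of Mei et al. (2017). Diagonal corrections to eigenvalue bounds appear in Delorme & Poljak (1993). Level subspaces are the orthogonal complements of the realizable subspaces of Saunderson et al. (2012).

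Li & Erdogdu (2020) analyze Langevin dynamics on such factorizations through a log-Sobolev inequality, assuming no spurious local minima and a Morse-type condition. We use neither assumption. Our proof builds on the idea of drawing conclusions from small free-energy dissipation before mixing (Balasubramanian et al., 2022; Liu et al., 2024).

Yau et al. (2024) design graph networks that represent semidefinite solvers, with suitably chosen weights and width proportional to the instance size. Qian & Morris (2026) study the expressive power needed for such solvers. Here the program arises from an elementwise activation and random weights.

## 6 Concluding Remarks

For amplifying $\tanh$ networks with orthogonal mixing, a semidefinite program takes the place of the three linear growth rates. It predicts the endpoint with a sharp dependence on width, and it shows which topological information survives.

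**Limitations and future work.** Our results concern small steps, and the finite-depth bound needs injected noise. On general complexes our step shrinks like $1/N$, and we do not know whether this is necessary. The three filter terms share one channel matrix, so independent Gaussian matrices are not covered. For trained symmetric shared weights we obtain only the factor $1/9$, which does not locate the endpoint. We report no experiments.

# Appendix

Throughout, $\theta=1+2/d$ and $n=Nd$. Direct differentiation gives
$$\nabla^2\mathcal E(X)[\Xi,\Xi]=\langle\Xi,(V-M)\Xi\rangle+\frac2{d+2}\sum_i\langle x_i,\xi_i\rangle^2, \tag{4}$$
$$\sum_{a=1}^d\frac{\partial^2\mathcal E}{\partial X_{ia}\partial X_{ja}}=d\,(\theta V-M)_{ij},\qquad\Delta\mathcal E=|X|^2-d\operatorname{tr}M. \tag{5}$$

## A Proof of Proposition 3.2

Since $\|M\|_{\rm op}\le1$, we have $\Psi(K)\le\sum_i(v_i-v_i^2/2)$ for $K\succeq0$. The superlevel sets of $\Psi$ are therefore compact, and a maximizer $K^*$ exists. First-order optimality on the cone gives
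$$V^*-M\succeq0,\qquad(V^*-M)K^*=0 .$$
Hence $\langle M,K^*\rangle=|v^*|^2$ and $\Psi^*=\frac12|v^*|^2$. Expanding the right side of (2) proves that identity, which implies uniqueness of $v^*$.

If $\operatorname{Diag}(u)\succeq M$, then
$$\tfrac12|v^*|^2=\Psi(K^*)\le\langle u,v^*\rangle-\tfrac12|v^*|^2=\tfrac12|u|^2-\tfrac12|u-v^*|^2 . \tag{6}$$
This proves the least-norm property. Finally, $(v_i^*)^2=\sum_jM_{ij}K^*_{ji}\le\max_jv_j^*$ for every $i$, so $\max_jv_j^*\le1$. ∎

## B Estimates for One Layer

### B.1 The rotating frame

Put $U_{-1}=I$, $U_m=W_0\cdots W_m$ and $X_m=\tau^{-1/2}F_mU_{m-1}^\top$. Then $K_m=X_mX_m^\top/(d+2)$. Define
$$\sigma(z)=\tau^{-1/2}\tanh(\sqrt\tau z),\qquad S_U(X)=\sigma(XU)U^\top,\qquad T_U=(I+\tau M)S_U .$$
Equation (1) becomes
$$X_{m+1}=T_{U_m}(X_m)+\sqrt{2\varepsilon\tau}\,Z'_m,\qquad Z'_m=Z_mU_m^\top. \tag{7}$$
By invariance of Haar and Gaussian measure, the $U_m$ are independent Haar matrices, and the $Z'_m$ are independent standard Gaussian matrices, independent of all the $U_m$.

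For a random $N\times d$ matrix $X$, define
$$\|X\|_p=\Big(\frac1N\sum_i\mathbb E\,(|x_i|^2/d)^{p/2}\Big)^{1/p}.$$
The absolute row and column sums of $M$ are at most one, so Jensen's inequality gives $\|MX\|_p\le\|X\|_p$.

### B.2 Moments

**Lemma B.1.** Let $a_m=\|X_m\|_{12}^2$. Then $a_m\le\max\{25,a_0\}$ for all $m$, and $a_m\le25$ for $m\ge1/\tau$. The same bounds hold conditionally on the weights.

*Proof.* The partial fraction expansion of $\sinh^{-2}$ gives
$$\frac1{\sinh^2z}=\frac1{z^2}+2\sum_{j\ge1}\frac{z^2-\pi^2j^2}{(z^2+\pi^2j^2)^2}\ge\frac1{z^2}-\frac13 .$$
Hence $\sigma(z)^2\le z^2/(1+\frac23\tau z^2)$. By concavity, a row $x$ with $r=|x|^2/d$ satisfies $|S_U(x)|^2/d\le r/(1+\frac23\tau r)$ for every $U$.

For $\lambda>0$, the function $u\mapsto u/(1+\lambda u^{1/6})^6$ has decreasing derivative $(1+\lambda u^{1/6})^{-7}$. A second application of Jensen's inequality therefore gives
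$$\|S_{U_m}(X_m)\|_{12}^2\le \frac{a_m}{1+\frac23\tau a_m}.$$

For a standard Gaussian $Z\in\mathbb R^d$, the identity $\Delta|y|^{2p}=2p(d+2p-2)|y|^{2p-2}$ yields
$$\mathbb E|y+sZ|^{12}=\sum_j\frac{s^{2j}}{2^jj!}\Delta^j|y|^{12}\le\big(|y|^2+(d+10)s^2\big)^6 .$$
Take $s^2=2\varepsilon\tau\le\tau$. Minkowski's inequality gives
$$a_{m+1}\le g(a_m),\qquad g(a)=\frac{(1+\tau)^2a}{1+\frac23\tau a}+11\tau .$$

The function $g$ is increasing and bounded by $2/\tau$. For $25\le a\le2/\tau$,
$$g(a)\le a-\tfrac27\tau a^2+3\tau a+11\tau\le a-\tfrac17\tau a^2,$$
and so $1/g(a)\ge1/a+\tau/7$. It follows that $g$ preserves $[0,25]$ and that $g(a)\le a$ for $a\ge25$. Induction gives $a_m\le\max\{25,7/(m\tau)\}$ for $m\ge1$. The distribution of the weights was not used. ∎

### B.3 Drift

**Lemma B.2.** Let $D_m=T_{U_m}(X_m)-X_m$. For $m\ge1/\tau$, with an absolute constant $C$,
$$\|D_m\|_4\le C\tau,\qquad\big\|\mathbb E[D_m\mid X_m]+\tau\nabla\mathcal E(X_m)\big\|_2\le C\tau^2 .$$

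*Proof.* Fix a row $x$ and let $r=|x|^2/d$. The vector $z=xU$ is uniform on the sphere of radius $|x|$. Thus $\mathbb Ez_a^{2p}\le(2p-1)!!\,r^p$. With the cube taken entrywise, the fourth moments of the sphere give
$$\mathbb E[z^3U^\top]=\frac{3|x|^2}{d+2}\,x .$$
Taylor's theorem gives $|\sigma(t)-t|\le C\tau|t|^3$ and $|\sigma(t)-t+\tau t^3/3|\le C\tau^2|t|^5$. Therefore
$$\mathbb E\Big(\frac{|S_U(x)-x|^2}d\Big)^2\le C\tau^4r^6,\qquad\frac1d\Big|\mathbb ES_U(x)-x+\frac{\tau|x|^2}{d+2}x\Big|^2\le C\tau^4r^5 .$$
Now write $D=(S_U(X)-X)+\tau MX+\tau M(S_U(X)-X)$ and apply Lem. B.1. ∎

### B.4 Proof of Proposition 3.3

For $\varepsilon=0$, the conditional form of Lem. B.1 keeps every $X_m$ in a fixed ball, independent of $\tau$ and of the weights. On this ball, the expansions above give
$$X_{m+1}=X_m-\tau\nabla\mathcal E(X_m)+\tau\zeta_m+O(\tau^2),$$
where the $\zeta_m$ are uniformly bounded martingale differences. By Doob's inequality, $\max_{m\le T/\tau}|\tau\sum_{j<m}\zeta_j|=O(\sqrt\tau)$ in $L^2$. Since $\nabla\mathcal E$ is Lipschitz on bounded sets, the discrete Grönwall inequality proves the claim. ∎

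## C Proof of Theorem 3.4

We use two standard results.

- Bounded gradient trajectories of a real-analytic function converge to a critical point (Łojasiewicz, 1984).
- For a smooth map with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

The polynomial $\mathcal E$ is coercive, so every trajectory converges. At a critical point, the time-one map has differential $e^{-\nabla^2\mathcal E}$. Hence, for almost every input, the limit $X$ satisfies
$$(V-M)X=0,\qquad\nabla^2\mathcal E(X)\succeq0 .$$

**Part (i).** The first condition, and the second together with (5), give
$$\langle M,K_\infty\rangle=|v|^2,\qquad\theta V\succeq M. \tag{8}$$
Thus $\Psi(K_\infty)=\frac12|v|^2$. Applying (6) with $u=\theta v$ gives $\Psi^*\le\theta^2\Psi(K_\infty)$.

**Part (ii).** If $X$ has rank $N$, then $V=M$. Otherwise its rank is less than $d$, so $Xg=0$ for some unit vector $g$. Testing (4) with $\Xi=ug^\top$ gives $u^\top(V-M)u\ge0$ for every $u$. In both cases $V\succeq M$, and (6) gives $\Psi^*\le\frac12|v|^2=\Psi(K_\infty)$.

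**Part (iii).** Let the rows $\omega_i$ of $\Omega$ be the unit vectors $\pm e_a$ and $(\pm e_a\pm e_{a'})/\sqrt2$, $a<a'$, in $\mathbb R^d$, and let $N$ be their number. They come in antipodal pairs and satisfy $\Omega^\top\Omega=(N/d)I$. If $\omega_i^\top B\omega_i=0$ for all $i$, then $B$ is skew-symmetric.

Let $P_0$ project onto the constants and $P_1$ onto the columns of $\Omega$, and put $P_2=I-P_0-P_1$. For $1<\mu<\theta$ and $\Lambda>0$, set
$$M=\mu P_0+P_1-\Lambda P_2,\qquad X=\sqrt{d+2}\,\Omega .$$
Then $V=I$ and $MX=X$. So the orbit $X\,O(d)$ consists of critical points, with $\Psi=N/2$.

Every $\Xi$ with $P_2\Xi=0$ has the form $\mathbf 1y^\top+\Omega B$. For such $\Xi$, the form (4) equals
$$N(\theta-\mu)|y|^2+2\sum_i(\omega_i^\top B\omega_i)^2 .$$
It vanishes only when $y=0$ and $B$ is skew, that is, on the tangent space of the orbit. This tangent space lies in the kernel of the full Hessian.

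The Hessian depends on $\Lambda$ only through the added term $\Lambda|P_2\Xi|^2$. For large $\Lambda$ it is therefore positive definite on the normal space. The orbit is then a nondegenerate compact manifold of local minima, and it attracts an open set.

On the other hand, $\Psi^*\ge\Psi(\mu\mathbf 1\mathbf 1^\top)=\mu^2N/2$. Let $\mu\uparrow\theta$. ∎

## D Proof of Theorem 3.7

In this appendix, $m\ge m_1=\lceil1/\tau\rceil$ and all constants are absolute.

Let $p_m$ be the density of $X_m$ **conditional on all the weights**. Since $T_U$ is bounded, $p_m$ is a compactly supported measure convolved with a Gaussian. It is smooth and positive, has Gaussian tails, and $\nabla\log p_m$ grows at most linearly. This justifies the integrations by parts below.

With expectations taken over both weights and noise, put
$$h_m=-\mathbb E\log p_m(X_m),\qquad J_m=\mathbb E|\nabla\log p_m(X_m)|^2,$$
$$s_m=\nabla\mathcal E(X_m)+\varepsilon\nabla\log p_m(X_m),\qquad\iota_m=\mathbb E|s_m|^2/n .$$
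Integration by parts gives
$$n\iota_m=\mathbb E|\nabla\mathcal E(X_m)|^2-2\varepsilon\,\mathbb E\Delta\mathcal E(X_m)+\varepsilon^2J_m . \tag{9}$$

We use the following facts about entropy $h$ and Fisher information $J$ on $\mathbb R^n$ (Dembo et al., 1991). Here $Z$ is standard Gaussian and independent of $X$.

- **(F1)** $h(X+\sqrt tZ)\ge h(X)+\frac t2J(X+\sqrt tZ)$. This follows from de Bruijn's identity, because convolution decreases $J$.
- **(F2)** $J(X+\sqrt tZ)\le n/t$.
- **(F3)** $\frac n2\log\frac{2\pi en}{J(X)}\le h(X)\le\frac n2\log\frac{2\pi e\,\mathbb E|X|^2}n$.

Our Lyapunov function is the corrected free energy
$$\mathcal G_m=\mathbb E\,\mathcal E(X_m)-\varepsilon h_m+\varepsilon^2\tau J_m .$$

### D.1 Dissipation

**Lemma D.1.** $\mathcal G_{m+1}\le\mathcal G_m-\tau n\iota_m+C\tau^2n$.

*Proof.* We treat energy and entropy separately.

*Energy.* Write $X=X_m$ and $D=D_m$. By (4),
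$$\mathcal E(X+D)\le\mathcal E(X)+\langle\nabla\mathcal E(X),D\rangle+C\sum_i\Big(1+\frac{|x_i|^2+|D_i|^2}d\Big)|D_i|^2 .$$
By Lems. B.1 and B.2 and Cauchy–Schwarz, the last sum has expectation at most $C\tau^2n$. The same lemmas give $\|\nabla\mathcal E(X)\|_2\le C$ and
$$\mathbb E\langle\nabla\mathcal E(X),D\rangle\le-\tau\mathbb E|\nabla\mathcal E(X)|^2+C\tau^2n .$$
Since $\mathcal E$ is quartic and $\Delta^2\mathcal E=2n$, the noise in (7) adds exactly $\varepsilon\tau\,\mathbb E\Delta\mathcal E(X+D)+\varepsilon^2\tau^2n$. By (5), $\mathbb E|\Delta\mathcal E(X+D)-\Delta\mathcal E(X)|\le C\tau n$. Hence
$$\mathbb E\,\mathcal E(X_{m+1})\le\mathbb E\big[\mathcal E-\tau|\nabla\mathcal E|^2+\varepsilon\tau\Delta\mathcal E\big](X_m)+C\tau^2n . \tag{10}$$

*Entropy.* For fixed $U$, the map $T_U$ is a diffeomorphism onto its image. We have
$$\log\sigma'(z)=-2\log\cosh(\sqrt\tau z)\ge-\tau z^2,\qquad \log\det(I+\tau M)\ge\tau\operatorname{tr}M-\tau^2N .$$
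Since $|XU|=|X|$, equation (5) shows that the Jacobian of $T_U$ satisfies
$$\log|\det T_U'(X)|\ge-\tau\Delta\mathcal E(X)-\tau^2n .$$
Apply the change of variables formula and (F1) conditionally on the weights, and then average:
$$h_{m+1}\ge h_m-\tau\,\mathbb E\Delta\mathcal E(X_m)-\tau^2n+\varepsilon\tau J_{m+1}. \tag{11}$$
Subtract $\varepsilon$ times (11) from (10) and use (9). ∎

### D.2 Small dissipation gives a certificate

**Lemma D.2.** $\mathbb E\Psi(K_m)\ge\theta^{-2}\Psi(Y)-CN(\varepsilon+b\iota_m/\varepsilon)$.

*Proof.* We drop the index $m$ and prove averaged versions of both parts of (8).

First, integration by parts gives
$$\mathbb E\langle X,s\rangle=(d+2)\,\mathbb E\big[|v|^2-\langle M,K\rangle\big]-\varepsilon n .$$
By Cauchy–Schwarz and Lem. B.1, the left side is at most $5n\sqrt\iota$. Thus
$$\mathbb E\Psi(K)\ge\tfrac12\mathbb E|v|^2-N(\varepsilon+5\sqrt\iota). \tag{12}$$

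Second, by (5) the vector field $X\mapsto Y\nabla\mathcal E(X)$ has divergence $d\langle Y,\theta V-M\rangle$. Integrate by parts, substitute $-\varepsilon\nabla\log p=\nabla\mathcal E-s$, and complete the square:
$$\varepsilon d\,\mathbb E\langle Y,\theta V-M\rangle=\mathbb E\langle Y\nabla\mathcal E,\nabla\mathcal E-s\rangle\ge-\tfrac14\mathbb E\langle s,Ys\rangle\ge-\tfrac14bn\iota .$$
Let $y$ be the diagonal of $Y$. It follows that
$$\Psi(Y)\le\theta\,\mathbb E\langle v,y\rangle-\tfrac12|y|^2+\frac{bN\iota}{4\varepsilon}\le\frac{\theta^2}2\mathbb E|v|^2+\frac{bN\iota}{4\varepsilon}. \tag{13}$$
Combine (12) and (13), using $\sqrt\iota\le\varepsilon+\iota/\varepsilon$ and $b\ge1$. ∎

### D.3 Conclusion

Let $\mathcal E_Y=-\frac{d+2}2\theta^{-2}\Psi(Y)$. Lem. D.2 says that
$$\mathbb E\,\mathcal E(X_m)\le\mathcal E_Y+Cn(\varepsilon+b\iota_m/\varepsilon).$$
Apply the lower bound in (F3) conditionally, use $\log t\le t$ with $t=\varepsilon J/n$, and average. This gives
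$$-\varepsilon h_m\le\frac{\varepsilon n}2\log\frac1\varepsilon+\frac{\varepsilon^2}2J_m .$$
By (9), (5) and Lem. B.1, we also have $\varepsilon^2J_m\le n\iota_m+C\varepsilon n$. Hence, for an absolute $C_1\ge1$,
$$u_m:=\frac{\mathcal G_m-\mathcal E_Y}n-C_1\varepsilon\log\frac1\varepsilon\ \le\ \frac{C_1b}\varepsilon\,\iota_m .$$
Lem. D.1 now gives
$$u_{m+1}\le\Big(1-\frac{\varepsilon\tau}{C_1b}\Big)u_m+C\tau^2 .$$

At $m=m_1$ we have $\mathbb E\,\mathcal E(X_m)\le Cn$ by Lem. B.1, and $-\mathcal E_Y\le Cn$ because $\Psi(Y)\le N/2$. Moreover $J_m\le n/(2\varepsilon\tau)$ by (F2). With (F3), these bounds give $u_{m_1}\le C\log(1/\tau)$. Iterating, and using $\tau m_1\le2$,
$$u_m\le Ce^{-\varepsilon\tau m/(C_1b)}\log\frac1\tau+\frac{Cb\tau}\varepsilon .$$

Finally, $h_m\le Cn$ by (F3) and Lem. B.1. Therefore
$$\mathbb E\,\mathcal E(X_m)\le\mathcal G_m+C\varepsilon n\le\mathcal E_Y+Cn\,\mathrm{err}.$$
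Multiplying by $-2/(d+2)$ proves the theorem. ∎

## E Proofs for the Hodge Regimes and Case Studies

### E.1 Proof of Theorem 3.6

By Thm. 3.4, $\Psi(K_\infty)>0$, so the limiting pair is defined. It satisfies
$$\sum_S\pi_S\rho_S=\langle M,K_\infty\rangle/\operatorname{tr}K_\infty .$$

**(i)** Let $Q\succeq0$ have unit diagonal and range in $E_*$. Pairing $\theta V\succeq M$ with $Q$ gives $\theta\sum_iv_i\ge\mu_*N$. By (8) and Cauchy–Schwarz,
$$\sum_S\pi_S\rho_S=\frac{|v|^2}{\sum_iv_i}\ge\frac1N\sum_iv_i\ge\frac{\mu_*}\theta ,$$
which is the stated bound.

Also $\Psi(\mu_*Q)=\mu_*^2N/2$. So (6) with $u=\mu_*\mathbf 1$ forces $v^*=\mu_*\mathbf 1$. Every maximizer then has its range in $E_*$, and Thm. 3.4(ii) applies.

**(ii)** Suppose that the pair of a maximizer $K^*$ is a vertex. Then $MK^*=\mu K^*$ for some $\mu$, and so $(V^*-\mu I)K^*=0$. The diagonal entries give $v_i^*(v_i^*-\mu)=0$. Since $v_i^*\ge M_{ii}>0$, we get $v^*=\mu\mathbf 1$.

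Now $\mu I\succeq M$ forces $\mu=\mu_*$, and $K^*/\mu_*$ shows that $E_*$ is level. This is a contradiction.

The pairs of the maximizers therefore form a compact set that avoids the vertices. Since the superlevel sets of $\Psi$ are compact, the pairs of all sufficiently near-optimal matrices stay uniformly away from the vertices as well. Apply Thm. 3.4(i). ∎

### E.2 Proof of Proposition 4.1

**(i)** Automorphisms act by signed permutation matrices that commute with the filter. The projector onto an eigenspace therefore has constant diagonal.

**(ii)** In both normalizations, $\mathcal H$ is the ordinary cycle space, because the root-to-leaf weights are constant on the edges of a graph. Every element of $\mathcal H$ vanishes on a bridge.

Conversely, every bridgeless graph has seven even subgraphs that cover each edge exactly four times (Bermond et al., 1983). Eulerian orientations of these subgraphs give $g_1,\dots,g_7\in\mathcal H$ with entries in $\{0,\pm1\}$. The matrix $\frac14\sum_pg_pg_p^\top$ has unit diagonal.

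**(iii)** Let $P$ project onto $\mathcal H$. Each $c_q-Pc_q$ is a gradient, so $\langle z_p,Pc_q\rangle=\delta_{pq}$. The $Pc_q$ are thus a basis of $\mathcal H$ with coordinate functionals $z_p$.

If $X$ has harmonic columns and unit rows, then $X=\sum_pPc_p\,z_p^\top X$. Hence
$$\sqrt N=|X|\le\sum_p|c_p|\,\|z_p\|_{\ell^1}. \qquad∎$$

### E.3 Proof of Theorem 4.2

Constants here may depend on the islands, but not on $R$. Let $y_p$ be the centroid of island $p$. Let $c_p$ assign to each edge the increment of $\arg(\cdot-y_p)/2\pi$ along it. This cocycle has circulation one around island $p$ and zero around the others. The harmonic signal with circulations $q\in\mathbb R^\beta$ is therefore $P\sum_pq_pc_p$.

**Step 1: $t:=|h|^2/\sum_ih_i^4\to\infty$ as $R\to\infty$.** Put $c=\sum_pc_p$. Far from the islands, $c$ is asymptotic to $\beta/2\pi$ times the angle increment about $o$. So $|c|^2\asymp\log R$ and $\|c\|_{\ell^4}=O(1)$.

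Define a function $\psi$ on the faces of the plane graph as follows:

- on a filled triangle with centroid $y$, it equals $\frac{\sqrt3}{2\pi}\sum_p\log(R/|y-y_p|)$;
- on each island, it equals $\frac{\sqrt3\beta}{2\pi}\log R$;
- on the outer face, it equals zero.

The edge signal $z=\psi(\text{left face})-\psi(\text{right face})$ is divergence-free.

The segment joining adjacent centroids is perpendicular to their common edge and has length $1/\sqrt3$. By the Cauchy–Riemann equations and Taylor's theorem, $c-z=O((1+r)^{-2})$ on an edge at distance $r$ from $o$, unless the edge lies on the outer boundary. On the $O(R)$ outer edges, both signals are $O(1/R)$. Thus $|c-z|=O(1)$.

The signal $c-h$ is the gradient part of $c-z$, so $|c-h|=O(1)$. Consequently $|h|\to\infty$ and $\|h\|_{\ell^4}=O(1)$.

**Step 2: $|h_i|\ge3^{-5}$ on every island edge.** Write $h=\phi(\text{left face})-\phi(\text{right face})$, with $\phi=0$ on the outer face. On each filled triangle, $\phi$ is the mean of its values on the three adjacent faces. By symmetry, $\phi$ has a common value $\phi_0$ on the islands, and $\beta\phi_0=|h|^2>0$.

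By the maximum principle, $\phi_0-\phi\ge0$. Its values on adjacent filled triangles therefore differ by a factor of at most three. The three triangles that share an edge with a given island are pairwise joined by four-step paths of filled triangles. The values of $\phi_0-\phi$ on them sum to the circulation, which is one. Each is thus at least $3^{-5}$.

**Step 3: the potential on $\mathcal H$.** Let $v_i^0=th_i^2$ and $Q(g)=g^\top(V^0-I)g$. Then $Q(h)=0$.

Let $g\in\mathcal H$ have circulations $q$ with $\sum_pq_p=0$. Its average over the rotations is zero, while $h$ and $V^0$ are invariant. So $g$ is orthogonal to $h$ for the form $Q$.

Since $\sum_pq_pc_p=O(|q|(1+r)^{-2})$, we have $|g|^2\le C|q|^2$. By Step 2 and Cauchy–Schwarz on each island, $g^\top V^0g\ge3^{-11}t|q|^2$. By Step 1, for large $R$ the form $Q$ is therefore nonnegative on $\mathcal H$ and vanishes only on $\mathbb Rh$. Fix such an $R$.

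**Step 4: the limit $w\downarrow0$.** Let $L=L^{\rm down}+L^{\rm up}$ and $u=v^*/w$. Testing $V^*\succeq M$ on $h$ gives
$$\langle u,v^0\rangle\ge t|h|^2=|v^0|^2 .$$
For $\delta>0$, the form $V^0+\delta I-I$ is positive definite on $\ker L$. Hence $w(V^0+\delta I)\succeq M$ for small $w$, and the least-norm property gives $\limsup|u|\le|v^0|$. Since $|u-v^0|^2\le|u|^2-|v^0|^2$, we conclude that $u\to v^0$.

A unit vector $g\in\ker(V^*-M)$ satisfies
$$w^{-1}g^\top Lg+g^\top(\operatorname{Diag}(u)-I)g=0 .$$
Every limit point of such vectors is therefore harmonic with $Q\le0$, and so equals $\pm h/|h|$. The kernel is nonzero because $K^*\ne0$. For small $w$ it contains no unit vector orthogonal to $h$. It is thus a line converging to $\mathbb Rh$. ∎

### E.4 Proof of Corollary 4.3

Let $\ell=\eta/(9q)$. For $K\succeq0$ with positive diagonal, put $u=2v$, and let $\hat K$ be $K$ rescaled to have unit diagonal. Then
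$$4\Psi(K)=\tfrac N2-\tfrac12|u-\mathbf 1|^2+\ell\langle L,2K\rangle .$$
An edge $ij$ contributes
$$(u_i-1)+(u_j-1)-2\hat K_{ij}(\sqrt{u_iu_j}-1)\le3|u_i-1|+3|u_j-1|$$
to $\langle L,2K-\hat K\rangle$. Maximizing over each $|u_i-1|$ and using $\sum_i\deg(i)^2\le2qe$, we obtain
$$4\Psi(K)\le\tfrac N2+\ell\langle L,\hat K\rangle+9\ell^2qe .$$

For an optimal cut $\chi\in\{\pm1\}^N$, let $Y=\frac12\chi\chi^\top$. Then $Y\preceq NI$ and $4\Psi(Y)=\frac N2+4\ell\operatorname{MaxCut}(G)$. By Thm. 3.7, parameters of the stated sizes give $\mathbb E\Psi(K_m)\ge\Psi(Y)-\eta^2N/(36r)$. Hence
$$\tfrac14\mathbb E\langle L,\hat K_m\rangle\ge\operatorname{MaxCut}(G)-\tfrac12\eta e\ge(1-\eta)\operatorname{MaxCut}(G),$$
where the last step uses $\operatorname{MaxCut}(G)\ge e/2$.

The rows of $F_m$ are almost surely nonzero. The first column of $W_m$ is uniform on the sphere and independent of $F_m$. Given $F_m$, the signs of the first channel therefore separate $i$ and $j$ with probability
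$$\frac{\arccos(\hat K_m)_{ij}}\pi\ge\alpha_{\rm GW}\,\frac{1-(\hat K_m)_{ij}}2$$
(Goemans & Williamson, 1995). Summing over the edges and taking expectations proves the claim. ∎
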